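# Sharp Approximation Limits for Spreading Trees with Partial Timestamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the minimum cost spreading tree of a contagion can be approximated from partial timestamps. Zhu, Chen and Ying proved that the exact problem is NP-hard. We show that it is NP-hard even to distinguish cost zero from $1-\varepsilon$ times the largest finite cost that the observation window allows. For a zero-cost contagion of fixed height $H\ge7$ on $n$ nodes, with unit mean delay, the best cost that can be guaranteed in polynomial time is asymptotically $(H-3)^2n$. It becomes $p(1-p)(H-3)^2n$ when each timestamp is revealed with probability $p$. A greedy algorithm attains both values. We also show that, in the worst case, no efficient source ranking improves on a random ordering of the nodes without timestamps, even when exact costs identify the source. The lower bounds assume $\mathrm{P}\ne\mathrm{NP}$ for worst-case timestamps and $\mathrm{NP}\ne\mathrm{RP}$ for random ones.

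## I. Introduction

This paper asks how accurately a contagion can be traced back, in polynomial time, when only some infection times are known. A rumor, an epidemic or a piece of malware spreads along a tree that records who infected whom. An investigator who sees the network and a few timestamps would like to recover a plausible tree and, in particular, its root.

Zhu, Chen and Ying [1] made this task an optimization problem. They assign a quadratic cost to each spreading tree, and define the cost $C(v)$ of a node as the least cost of a tree rooted at it. Their two ranking methods, cost-based ranking (CR) and tree-based ranking (TR), are built on these costs. Their main theorem states that computing $C(v)$ is NP-hard, so they approximate it by a greedy algorithm, Earliest-Infection-First (EIF).

That theorem leaves room for good approximation. Its proof uses only two timestamps, separated by at least $n$ mean delays, where $n$ is the number of infected nodes. In the experiments of [1], by contrast, a constant fraction of the timestamps is revealed at random. Moreover, a useful ranking need not come from accurate costs. We show that the difficulty survives all of these relaxations, and we quantify it exactly.

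| Quantity | Attained in polynomial time | Improvement ruled out | Assumption |
|---|---|---|---|
| Cost, worst-case timestamps | $(H-3)^2n$ | factor $1-\varepsilon$ | $\mathrm{P}\ne\mathrm{NP}$ |
| Expected cost, random timestamps | $p(1-p)(H-3)^2n$ | factor $1-\varepsilon$ | $\mathrm{NP}\ne\mathrm{RP}$ |
| Probability that the source is in the top $\gamma n$, random timestamps | $\gamma/(1-p)-o(1)$ | additive $\varepsilon$ | $\mathrm{NP}\ne\mathrm{RP}$ |

*Table I. The limits for fixed $H\ge7$, $0<p<1$ and $0<\gamma<1-p$. In the first two rows, the true tree has cost zero and height at most $H$.*

Our contributions are the following.

1. **The largest possible gap.** If the timestamps lie in a window of length $D\ge2$, every finite $C(v)$ is at most $(n-1)(D-1)^2$. For each fixed integer $D\ge3$, it is NP-hard to distinguish $C(v)=0$ from the case in which every node costs at least $(1-\varepsilon)(D-1)^2n$. This holds with at most $n^\varepsilon$ timestamps missing (Theorem 1).

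2. **Random timestamps.** If every timestamp of a zero-cost tree, except that of the source, is revealed with probability $p$, the limit is multiplied by exactly $p(1-p)$ (Theorems 3 and 4).

3. **An optimal algorithm.** A modification of EIF, called Postponed EIF (PEIF), matches both lower bounds, including their constants (Theorem 4).

4. **Ranking.** No efficient method can guarantee better accuracy than a random ordering of the nodes without timestamps, even on instances where CR with exact costs ranks the source first with high probability (Theorem 5).

### A. Related Work

Shah and Zaman [2] studied source detection from a snapshot of the infected nodes. Estimators that use timestamps appear in [1], [3] and [4]. Xiao et al. [5] minimize the number of edges of a tree that respects the observed order, and give an $O(\sqrt k)$-approximation for $k$ observations. Mishra et al. [6] prove hardness of approximation for outbreak reconstruction from pooled tests. The objectives in [5] and [6] differ from the quadratic cost.

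The closest results are Theorem 1 of [1] and Proposition 1 of Zong et al. [7]. The latter shows, from the Hamiltonian path problem, that deciding whether a tree can place the observed nodes at prescribed depths is NP-complete. This already makes it hard to decide whether $C(v)=0$, and so excludes multiplicative approximation. It does not determine the achievable additive error. In the instances of [1], for example, the cost never exceeds $(D-1)^2$, which is about a factor $n$ below our gap.

Optimization with a randomly revealed part of a solution was studied by Ghoshal, Makarychev and Makarychev [8] and by Cohen-Addad et al. [9]. The lower bounds in [8] concern linear equations and a sufficiently small revelation probability, and assume the exponential time hypothesis and linear-size PCPs. Gál et al. [10] earlier studied the difficulty of NP problems when part of a witness is known.

Our reductions use several known ideas. They start from the PCP theorem [11], [12] and parallel repetition [13], in the conflict-graph form of Feige et al. [14]. To handle sampling, we combine Gilbert's greedy codes [15] with Wyner's random binning [16]. The principle of encoding a secret so that observations of it can be simulated also appears in [17]. The ranking proof uses list pruning in the manner of work on membership comparability [18], [19].

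## II. Limits of the Minimum Cost Approach

We use the model of [1], restricted to the subnetwork of infected nodes. An instance consists of the following.

- *A network $G=(\mathcal V,\mathcal E)$.* It is directed and has $n\ge2$ nodes, all infected. It is *bidirectional* if the reverse of each edge is also an edge.
- *Partial timestamps $\boldsymbol\tau$.* Each $\tau_u$ is a rational number or $\star$. Node $u$ is *observed* if $\tau_u\ne\star$, and *hidden* otherwise.
- *A mean delay $\mu>0$.* As in Theorem 1 of [1], it is given. We rescale time so that $\mu=1$. In the original units, all costs are multiplied by $\mu^2$.

A *spreading tree* $\mathcal P=(\mathcal T,\mathbf t)$ is a spanning tree of $G$, directed away from its root, together with a time $t_u$ for each node. It is *feasible* if times strictly increase along its edges. It is *admissible* if, in addition, $t_u=\tau_u$ for all observed $u$. The costs are

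$$
C(\mathcal P)=\sum_{(u,w)\in\mathcal T}(t_w-t_u-1)^2,\qquad
C(v)=\inf_{\mathcal P\text{ admissible, rooted at }v}C(\mathcal P),
$$

with $\inf\emptyset=\infty$. We use an infimum because the feasibility inequalities are strict. A tree of cost zero is called *exact*. The constants $p,\gamma,\varepsilon$ below are fixed rationals in $(0,1)$, and $H$ is a fixed integer.

### A. Worst-case timestamps

**Theorem 1.** *For every $H\ge5$ and every $\varepsilon$, it is NP-hard to distinguish the following cases, given $(G,\boldsymbol\tau)$ and a node $v$.*

*(i) There is an admissible exact tree of height $H$ rooted at $v$. In particular, $C(v)=0$.*

*(ii) $C(v)$ is finite, and $C(u)\ge(1-\varepsilon)(H-3)^2n$ for every node $u$.*

*This holds even if $G$ is bidirectional, at most $n^\varepsilon$ nodes are hidden, and every observed timestamp equals $2$ or $H$.*

**Lemma 2.** *If the observed timestamps lie in an interval of length $D\ge2$, then every finite $C(v)$ is at most $(n-1)(D-1)^2$.*

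**Remark 1.** The instances of Theorem 1 have $D=H-2$. The gap therefore covers all but an $\varepsilon$ fraction of the range allowed by Lemma 2. In the reduction, a hidden node can be infected early, to explain an observation at time $2$, or late, to explain many observations at time $H$. Choosing the late nodes is the hard part. All proofs are in the appendix.

### B. Random timestamps

A *$p$-sample* of a feasible spreading tree hides the timestamp of its root, the *source*, and reveals each other timestamp independently with probability $p$. This is the independent version of the unbiased distribution used in the experiments of [1].

**Theorem 3.** *Fix $H\ge5$, $p$ and $\varepsilon$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm has the following guarantee. For every bidirectional $G$ and every exact tree of height $H$ in $G$, given $G$ and a $p$-sample of the tree, it returns with probability at least $\varepsilon$ an admissible tree of cost at most*

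$$
(1-\varepsilon)\,p(1-p)(H-3)^2n. \tag{1}
$$

*The probability is over the sample and the algorithm. The statement remains true if the source and its infection time are also given.*

**Remark 2.** Markov's inequality gives the same conclusion for algorithms whose expected cost is at most (1), by applying the theorem with $\varepsilon/2$. The factor $p(1-p)$ is the probability that a node is observed while its parent is hidden. Theorem 3 says that an efficient algorithm can be forced to pay almost $(H-3)^2$ per such node.

## III. PEIF: An Optimal Greedy Algorithm

Like EIF [1], PEIF attaches the observed nodes in chronological order along paths of hidden nodes. There are two main changes. It considers a separate path through each possible parent, and it postpones the infection of the hidden nodes near the root. Put $\eta=1/n$.

As an example, take the paths $v\to a\to u$ and $v\to c_1\to\cdots\to c_5\to y\to w$, with the extra edges $v\to y$ and $y\to u$. Only $\tau_u=2$ and $\tau_w=7$ are observed, and $\eta=0.1$.

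---

**Postponed Earliest-Infection-First (PEIF)**

1. **Step 1.** Let $\tau_{\min}$ be the earliest observed time, or $0$ if there is none. Run Steps 2–4 for each root $v$ and each starting time in $\{\tau_{\min}-h:h=0,\dots,H\}$. If $v$ is observed, the starting time must equal $\tau_v$. During a run, shift the clock so that the starting time is $0$.

2. **Step 2.** Start with the tree $\{v\}$ and $t_v=0$. Sort the other observed nodes by time, breaking ties arbitrarily.

3. **Step 3.** Attach each of these nodes $w$ in turn by the cheapest of the following options. Abandon the run if there is no option.

   (a) Use an edge $z\to w$, where $z$ is in the current tree and $t_z<\tau_w$.

   (b) If $\tau_w\ge2$, consider each hidden in-neighbor $y$ of $w$ outside the current tree. Find a shortest path to $y$ that starts at a tree node $z$ with $t_z<\tau_w$ and otherwise uses only hidden nodes outside the tree. Append $y\to w$, and let $\ell\ge2$ be the resulting length. With $\bar t=\max\{t_z,2-\eta\}$, give the $i$th node after $z$ the time
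   $$
   \bar t+\frac{i}{\ell}(\tau_w-\bar t),\qquad 1\le i\le\ell.
   $$

   **Example.** Start from $v$ at time $0$. Node $u$ can be attached through $a$ or $y$ at equal cost. If $y$ is chosen, it receives time $1.95$, and attaching $w$ then costs $4.05^2\approx16.4$. With equal spacing, $y$ would receive time $1$ and $w$ would cost $25$.

4. **Step 4.** Add the remaining nodes by breadth-first search from the tree, with delay $1$ on each new edge. Abandon the run if some node is not reached.

5. **Step 5.** Return the cheapest tree produced by a completed run.

---

**Theorem 4.** *Let $H\ge7$, and let $\boldsymbol\tau$ be obtained by hiding any set of timestamps of an exact tree of height at most $H$. Let $b$ count the observed nodes whose parent in that tree is hidden and is not the source. Then PEIF returns an admissible tree of cost at most*

$$
b\,(H-3+1/n)^2\le(H-3)^2n.
$$

*For a $p$-sample, its expected cost is at most $p(1-p)(H-3)^2n$.*

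**Remark 3.** One breadth-first search finds all the paths in Step 3(b). With $k\ge1$ observed nodes, a run therefore takes $O(k|\mathcal E|)$ arithmetic operations, as does EIF. Each attachment multiplies a common denominator of the times by at most $n$, so the numbers have polynomial length.

## IV. Limits of Source Ranking

A ranking method need not construct a tree, so Theorems 1 and 3 do not bound its accuracy. A meaningful lower bound should also concern instances whose data determine the source.

Call a network with a feasible spreading tree $\mathcal P$ *$(\varepsilon,\kappa)$-separated* if both of the following hold.

- $C(\mathcal P)\le n^\varepsilon$.
- With probability at least $1-1/n$ over a $p$-sample of $\mathcal P$, every node other than the source has cost at least $\kappa n$.

On large separated instances, CR with exact costs ranks the source first with probability at least $1-1/n$.

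**Theorem 5.** *Fix $H\ge5$, $p$, $\varepsilon$ and $\gamma<1-p$. There is $\kappa>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm has the following guarantee. On every sufficiently large $(\varepsilon,\kappa)$-separated instance with times in $[0,H]$, given the directed network and a $p$-sample, it ranks the source among the first $\gamma n$ nodes with probability at least*

$$
\frac{\gamma}{1-p}+\varepsilon.
$$

**Remark 4.** The source is one of about $(1-p)n$ hidden nodes. Listing the hidden nodes first, in random order, therefore succeeds with probability $\gamma/(1-p)-o(1)$. So the bound is tight.

## V. Conclusions and Extensions

We have strengthened the NP-hardness of the minimum cost spreading tree problem to exact limits on approximation and ranking. The network and the true tree in our lower bounds are chosen adversarially, and the networks contain hubs. The results thus do not conflict with the experimental performance reported in [1].

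### A. A Prescribed Fraction of Timestamps

In Theorem 1, we may attach polynomially many hidden leaves to $v$. This reduces the observed fraction to any fixed level without affecting the proof of the gap. With $k$ observed nodes, the gap is at least $(1-\varepsilon)(H-3)^2k$. Theorem 4 matches it for $H\ge7$, because $b\le k$.

### B. Noisy Infection Delays

Suppose the true tree $\mathcal P^*$ is any feasible tree with times in $[0,H]$, and its source is observed at time $0$. Run PEIF from the source with $\bar t=t_z$, dropping the condition $\tau_w\ge2$.

As in the proof of Theorem 4, an option always exists. A node whose true parent is observed costs no more than its true edge. For any other observed node, the chosen path has some length $\ell$ and duration $d\le H$, and costs $(d-\ell)^2/\ell\le H^2+\ell$. The lengths sum to less than $n$. If the non-source timestamps are sampled with probability $p$, the expected cost is therefore at most

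$$
C(\mathcal P^*)+\bigl(p(1-p)H^2+1\bigr)n.
$$

By Theorem 3, this excess over the true cost is optimal up to a factor $1+O(1/H)$ for fixed $p$, unless $\mathrm{NP}=\mathrm{RP}$.

## Appendix

Besides Hoeffding's inequality, we use three published results.

- **Label cover [11]–[13].** For each $\delta>0$, there are a finite alphabet $\Sigma$ and a polynomial-time map from CNF formulas to systems of two-variable constraints over $\Sigma$, each individually satisfiable. If the formula is satisfiable, so is the system. Otherwise, no assignment satisfies more than a $\delta$ fraction of the constraints.
- **Ko [20].** If $\mathrm{NP}\subseteq\mathrm{BPP}$, then $\mathrm{NP}=\mathrm{RP}$.
- **Valiant and Vazirani [21].** If a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every CNF formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

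### Proof of Theorem 1

We describe the construction in a general form that also serves Theorems 3 and 5.

**The starting problem.** An instance $F$ has $m$ *groups*, a label set $[L]$, and a set of *conflicts* $\{(i,a),(i',a')\}$ with $i\ne i'$. A *selection* gives labels to some of the groups without creating a conflict. Let $\operatorname{val}(F)$ be the largest fraction of groups labelled by a selection.

Following [14], make one group for each label cover constraint. Let $L=|\Sigma|^2$, and let the labels enumerate the satisfying pairs of the constraint, with repetitions if necessary. Two labels conflict if they give different values to a common variable. A selection extends to an assignment satisfying all the labelled constraints. Hence

$$
\operatorname{val}(F)=1\ \text{ for satisfiable formulas},\qquad
\operatorname{val}(F)\le\delta\ \text{ otherwise}. \tag{2}
$$

**Encoding the labels.** Let $1\le r\le s$. Let $W\subseteq[q]^s$ be a nonempty code in which distinct words agree in fewer than $r$ positions. Let $\lambda=(\lambda_1,\dots,\lambda_m)$, where $\lambda_i:W\to[L]$.

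Group $i$ has $s$ *cells* $(i,j)$. Cell $(i,j)$ has $q$ nodes $x_{i,j,\sigma}$, $\sigma\in[q]$, called *selectors*. For a word $\omega\in W$, put

$$
X_i(\omega)=\{x_{i,j,\omega(j)}:j\in[s]\}.
$$

A *pattern* of group $i$ is a set of $r$ selectors from $r$ different cells of that group. It is *valid* if it lies in some $X_i(\omega)$. The word $\omega$ is then unique, and the *label* of the pattern is $\lambda_i(\omega)$.

A set of selectors is *forbidden* if it is either an invalid pattern, or the union of two valid patterns from different groups whose labels conflict. Put $A=m(2q)^s$. There are at most $A$ patterns and at most $A^2$ forbidden sets.

**The network.** For integers $B$ and $N$, the bidirectional network $G(F,\lambda)$ consists of:

- a path $v=c_0,c_1,\dots,c_{H-2}$;
- the selectors, each adjacent to $c_0$ and to $c_{H-2}$;
- for each forbidden set $S$, a collection of $B$ *guards*, each adjacent to exactly the selectors in $S$;
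- for each cell, $N$ *probes*, each adjacent to exactly the selectors of that cell.

There are $msN$ probes, and at most $n_0=H+msq+BA^2$ other nodes.

For $\boldsymbol\omega=(\omega_1,\dots,\omega_m)\in W^m$, let $X(\boldsymbol\omega)=\bigcup_iX_i(\omega_i)$. Define the time vector $\mathbf t^{\boldsymbol\omega}$ as follows.

| Node | $c_h$ | selector outside $X(\boldsymbol\omega)$ | guard | selector in $X(\boldsymbol\omega)$ | probe |
|---|---|---|---|---|---|
| Time | $h$ | $1$ | $2$ | $H-1$ | $H$ |

Call $\boldsymbol\tau$ *$\rho$-regular* if each collection of guards has at least two members observed at time $2$, and each cell has at least $\rho N$ probes observed at time $H$.

**Lemma 6.** *(a) If the labels $\lambda_i(\omega_i)$, $i\in[m]$, form a selection, then $X(\boldsymbol\omega)$ contains no forbidden set, and $\mathbf t^{\boldsymbol\omega}$ is the time vector of an exact tree of height $H$ rooted at $v$.*

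*(b) If $\operatorname{val}(F)\le\delta$ and $\boldsymbol\tau$ is $\rho$-regular, then every admissible tree, with any root, costs at least*

$$
(1-\delta)\,m\,(s-r+1)\,\rho N\,(H-3)^2. \tag{3}
$$

*Proof.* (a) Every pattern of group $i$ inside $X(\boldsymbol\omega)$ is valid and has label $\lambda_i(\omega_i)$. These labels do not conflict, so $X(\boldsymbol\omega)$ contains no forbidden set. Thus each guard has a neighbor at time $1$. Each probe has a neighbor at time $H-1$. Each selector, and each $c_h$ with $h\ge1$, has a neighbor on the path exactly one unit earlier. Choosing these neighbors as parents gives the tree.

(b) Fix an admissible tree, and call a selector *late* if its time is at least $2$. Each forbidden set $S$ has an observed guard that is not the root. The parent of this guard lies in $S$ and has time less than $2$. Hence

$$
\text{no forbidden set consists entirely of late selectors.} \tag{4}
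$$

In each group having at least $r$ cells with a late selector, choose a pattern of late selectors. By (4), the chosen patterns are valid and their labels do not conflict. So there are at most $\delta m$ such groups. Consequently, at least $(1-\delta)m(s-r+1)$ cells have no late selector.

Consider an observed probe of such a cell. It is not the root, since the selectors of its cell are earlier. Its parent is one of those selectors, so its delay exceeds $H-2$ and its edge costs more than $(H-3)^2$. Summing over these probes gives (3). ∎

To prove Theorem 1, take $F$ from (2) with $\delta=\varepsilon/2$. Choose

$$
s=r=1,\quad q=L,\quad W=[L],\quad \lambda_i=\mathrm{id},\quad B=2,\quad N=\lceil2/\varepsilon\rceil\,n_0^{\lceil1/\varepsilon\rceil}.
$$

Observe all guards at time $2$ and all probes at time $H$. The instance has polynomial size and at most $n_0\le n^\varepsilon$ hidden nodes. Also, $mN\ge(1-\varepsilon/2)n$. Infecting every selector from $v$ at time $1$ shows that $C(v)$ is finite.

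If $\operatorname{val}(F)=1$, Lemma 6(a) gives case (i). Otherwise, Lemma 6(b) with $\rho=1$ bounds every cost below by $(1-\varepsilon/2)^2(H-3)^2n$, which gives case (ii). ∎

### Proof of Lemma 2

Let the interval be $[a,a+D]$, and fix $\zeta>0$. Choose a strictly increasing map from $\mathbb R$ into $(a-\zeta,a+D+\zeta)$ that fixes the interval pointwise. Applying it to the times of an admissible tree preserves admissibility and puts every delay in $(0,D+2\zeta)$. Since $D\ge2$, each edge then costs at most $(D-1+2\zeta)^2$. Let $\zeta\to0$. ∎

### Proof of Theorem 3

The reduction must produce a $p$-sample of an exact tree that it does not know. We choose $W$ and $\lambda$ so that the sample can be simulated.

**The code.** Fix a rational $\theta$ with $0<\theta\le p/2$ and $p+2\theta<1$. Put $q=2^{\lceil4/\theta\rceil}$, so that $q^\theta\ge16$. Let $s$ be a constant integer multiple of $\lceil\log_2(m+1)\rceil$, large enough that

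$$
m\left(e^{-2\theta^2s}+2^{-s}+\sqrt L\,2^{-s/2}\right)\le\theta. \tag{5}
$$

Put $r=\lceil(p+2\theta)s\rceil$. Then $r\le s$ and $s-r+1\ge(1-p-2\theta)s$.

Build $W$ by repeatedly choosing a remaining word and discarding all words that agree with it in at least $r$ positions. Each choice discards at most $2^sq^{s-r}$ words, so

$$
|W|\ge2^{-s}q^r. \tag{6}
$$

Both $q^s$ and $A$ are polynomial in $m$, so the construction takes polynomial time.

**The simulation.** Consider two experiments.

- In experiment $Q_0$, choose $\boldsymbol\omega\in W^m$ and the functions $\lambda_i$ uniformly and independently. Independently, form a set $R$ by including each selector with probability $p$.
- For $\mathbf a\in[L]^m$, experiment $Q_{\mathbf a}$ is the same, except that $\lambda_i(\omega_i)$ is reset to $a_i$ for each $i$.

The *view* is $Z=(R,\,R\cap X(\boldsymbol\omega))$. It determines the entries of $\mathbf t^{\boldsymbol\omega}$ on $R$.

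**Lemma 7.** *For every $\mathbf a$, the laws of $(\lambda,Z)$ under $Q_0$ and $Q_{\mathbf a}$ are at total variation distance at most $\theta$.*

*Proof.* Both laws are products over the groups. We bound the distance for one group and omit its index.

The view has the same law in both experiments. Given $Z$, the word $\omega$ is uniform on the set $W_Z$ of words that produce this view. Under $Q_0$, the function $\lambda$ remains uniform given $Z$. Under $Q_{\mathbf a}$, its conditional density relative to the uniform law is

$$
f(\lambda)=\frac{L}{|W_Z|}\sum_{\omega'\in W_Z}\mathbf 1\{\lambda(\omega')=a\}.
$$

For uniform $\lambda$, the indicators are independent. So $f$ has mean $1$ and variance $(L-1)/|W_Z|$. By the Cauchy–Schwarz inequality, the conditional distance is

$$
\tfrac12\,\mathbb E|f-1|\le\sqrt{L/|W_Z|}. \tag{7}
$$

It remains to show that $W_Z$ is usually large. The size of $R\cap X(\omega)$ is binomial with parameters $s$ and $p$. It exceeds $(p+\theta)s$ with probability at most $e^{-2\theta^2s}$.

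Now fix $R$. A value of $R\cap X(\omega)$ is specified by a set of positions and one symbol for each of them. Thus at most $2^sq^{(p+\theta)s}$ values have size at most $(p+\theta)s$. Those among them with $|W_Z|<2^s$ account for at most $4^sq^{(p+\theta)s}$ words. By (6), these words form a fraction at most $8^sq^{-\theta s}\le2^{-s}$ of $W$. Therefore

$$
\Pr(|W_Z|<2^s)\le e^{-2\theta^2s}+2^{-s}.
$$

Together with (7), this bounds the distance for one group by the expression in parentheses in (5). Summing over the groups proves the lemma. ∎

**The reduction.** Suppose an algorithm with the stated guarantee exists. Choose $\theta\le\varepsilon/4$ as above, small enough that

$$
(1-\theta)^2(1-p-2\theta)(p-\theta)>(1-\varepsilon)p(1-p). \tag{8}
$$

Given a formula, take $F$ from (2) with $\delta=\theta$. Put $B=KA$ and $N=Kn_0$ for a large constant integer $K$.

Run experiment $Q_0$ and build $G(F,\lambda)$. Reveal $\mathbf t^{\boldsymbol\omega}$ on $R$, and independently with probability $p$ on each non-selector other than $v$. (Rational biases can be generated from fair bits with negligible error.) Run the algorithm for its polynomial time bound, naming $v$ and time $0$ if it asks for the source. Accept if it returns an admissible tree of cost at most (1).

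The observation fails to be $(p-\theta)$-regular with probability at most

$$
A^2B(1-p)^{B-1}+ms\,e^{-2\theta^2N}. \tag{9}
$$

Since $B,N\ge KA$ and $ms\le A$, this is $e^{-\Omega(KA)}$. Choose $K\ge1/\theta$ large enough to make it at most $\theta$. Then also $msN\ge(1-\theta)n$.

Suppose $\operatorname{val}(F)\le\theta$. For a regular observation, Lemma 6(b) and (8) show that every admissible tree costs more than (1). So we accept with probability at most $\theta\le\varepsilon/4$.

Suppose instead that $\mathbf a$ is a selection labelling all groups, and imagine running the reduction with $Q_{\mathbf a}$. The sampling is independent of $(\lambda,\boldsymbol\omega)$. Conditional on that pair, Lemma 6(a) shows that the input is a $p$-sample of an exact tree of height $H$ rooted at $v$. We would therefore accept with probability at least $\varepsilon$.

The input depends only on $F$, on $(\lambda,Z)$ and on independent coins, because the times of non-selectors do not depend on $\boldsymbol\omega$. By Lemma 7, the actual reduction accepts with probability at least $\varepsilon-\theta\ge3\varepsilon/4$.

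Repetition now decides satisfiability with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, and so $\mathrm{NP}=\mathrm{RP}$. ∎

### Proof of Theorem 4

Every completed run gives an admissible tree. It suffices to analyze the run with the true source and starting time, in which the observed times equal the true depths. Put $D=H-2+\eta\ge5$.

Consider the moment when an observed node $w$ is processed. All its observed proper ancestors in the true tree have already been attached. Every hidden non-root node of the current tree was placed inside a path to a node observed no later than $w$. Hence

$$
\text{every hidden non-root node of the current tree has time in }(2-\eta,\tau_w). \tag{10}
$$

Let $y$ be the true parent of $w$. If $y$ is observed or is the source, option (a) attaches $w$ at cost zero. Otherwise $\tau_w\ge2$, and we show that some option costs at most $(D-1)^2$.

*Case 1: $y$ is in the current tree.* By (10), the edge $y\to w$ is an option with delay in $(0,D)$. Its cost is at most $(D-1)^2$.

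*Case 2: $y$ is outside the current tree.* Follow the true ancestors of $y$ until the first node of the current tree is reached. All nodes passed before it are hidden. The node reached has time less than $\tau_w$, because it is the root, an observed ancestor, or a node covered by (10). So option (b) through $y$ exists, with $2\le\ell\le H\le D+2$.

Let $z$ be the start of this option, and put $g=\bar t-t_z\in[0,2]$ and $d=\tau_w-\bar t\in(0,D]$. The first delay is $g+d/\ell$ and the others are $d/\ell$. The cost is

$$
\frac{(d-\ell)^2}{\ell}+\frac{2gd}{\ell}+g(g-2)\ \le\ \psi(d,\ell):=\frac{d^2+4d}{\ell}-2d+\ell.
$$

On $[0,D]\times[2,D+2]$, the function $\psi$ is convex in each variable separately. Its maximum is therefore at a corner. At the corners,

$$
\psi(0,\ell)=\ell\le D+2,\qquad
\psi(D,2)=\frac{D^2}{2}+2,\qquad
\psi(D,D+2)=\frac{4D+4}{D+2}<4.
$$

Each of these is at most $(D-1)^2$ for $D\ge5$.

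Step 4 reaches every node, since the true tree spans the network, and it adds no cost. The total is thus at most $b(H-3+1/n)^2$.

Only nodes of depth at least $2$ count toward $b$, and there are at most $n-2$ of them. Under a $p$-sample, each counts with probability $p(1-p)$. Both remaining claims follow from $(n-2)(H-3+1/n)^2\le n(H-3)^2$. ∎

### Proof of Theorem 5

We first use a ranking algorithm to discard one bad instance from a list containing exactly one good instance. We then use this test to solve satisfiability.

Put $\theta=\min\{p/2,(1-p)\varepsilon/5\}$. Given $m$ and the constant $L$, take the code from the proof of Theorem 3. For a large constant integer $K$, set

$$
B=KA,\qquad N=Kn_0^{\lceil1/\varepsilon\rceil},\qquad M=\lceil2/\theta\rceil\,msN.
$$

Let $F_1,\dots,F_M$ be instances with $m$ groups and $L$ labels. Assume that $F_{j^*}$ has a selection $\mathbf a$ labelling all groups, and that all the others have value at most $3/4$.

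**The network.** Keep the selectors and probes. Add *candidates* $u_1,\dots,u_M$ and a directed path $c_1\to\cdots\to c_{H-1}$. Create $B$ guards for the empty set, for each invalid pattern, and for each union of two valid patterns from different groups. There are at most $A^2$ such sets. The remaining directed edges are:

- from each candidate to $c_1$ and to every selector;
- from $c_{H-2}$ to every selector, and from $c_{H-1}$ to every candidate;
- from each selector to the probes of its cell and to the guards of the sets containing it;
- from $u_j$ to the guards of $S$ whenever $S$ is not forbidden for $(F_j,\lambda)$.

The empty set is never forbidden. The number of nodes does not depend on $\lambda$, and

$$
n\le M+2msN\le(1+\theta)M.
$$

Define $\mathbf t^{\boldsymbol\omega}$ as before, with every candidate at time $H$.

**The instance is separated.** Suppose $\lambda_i(\omega_i)=a_i$ for all $i$, and change the time of $u_{j^*}$ to $0$. If a set is forbidden for $F_{j^*}$, its guards have an in-neighbor at time $1$ by Lemma 6(a). Attach all other guards directly to $u_{j^*}$, at cost $1$ each. Every remaining non-root node has an in-neighbor exactly one unit earlier. This gives a feasible tree rooted at $u_{j^*}$, with times in $[0,H]$ and cost at most $n_0\le n^\varepsilon$.

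By (9) and Hoeffding's inequality, a $p$-sample of this tree is $(p-\theta)$-regular and reveals at least $(p-\theta)(M-1)$ candidates, except with probability $e^{-\Omega(KA)}$. Since $n$ is bounded by a fixed polynomial in $KA$, this probability is at most $1/n$ for large $K$.

Fix such a sample, and an admissible tree whose root is not $u_{j^*}$.

*Case 1: $c_{H-1}$ has time less than $2$.* No observed candidate is the root, so each has parent $c_{H-1}$ and costs more than $(H-3)^2\ge4$. The total is at least $4(p-\theta)(M-1)\ge pn/2$.

*Case 2: $c_{H-1}$ has time at least $2$.* Every non-root candidate then has time greater than $2$. An observed non-root guard of the empty set needs a candidate earlier than $2$ as its parent. So the root is a candidate $u_j$, with $j\ne j^*$.

Let $S$ be forbidden for $F_j$. An observed guard of $S$ has no edge from $u_j$, and all other candidates are too late to infect it. Its parent is thus a selector in $S$ with time less than $2$. This proves (4) for $F_j$. The rest of the proof of Lemma 6(b) applies unchanged, with $\delta=3/4$. It gives cost at least $(1-p-2\theta)(p-\theta)msN$.

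In both cases the cost is at least $\kappa n$, where

$$
\kappa=\frac{(1-p-2\theta)(p-\theta)}{2\lceil2/\theta\rceil}.
$$

So the instance is $(\varepsilon,\kappa)$-separated. Increasing $K$ makes $n$ exceed any fixed bound.

**Discarding an instance.** Suppose a ranking algorithm with the stated guarantee exists for this $\kappa$. Run $Q_0$ and build the network. Reveal $\mathbf t^{\boldsymbol\omega}$ on $R$, and independently with probability $p$ on each non-selector, keeping all candidates at time $H$. This requires no knowledge of $j^*$ or $\mathbf a$. Run the algorithm, using an arbitrary ranking if it does not return one within its time bound.

Let $f_j$ be the probability that $u_j$ is hidden and is ranked among the first $\gamma n$ nodes. Since $\sum_jf_j\le\gamma n$, we have

$$
\min_jf_j\le\gamma+\theta.
$$

Node $u_{j^*}$ is hidden with probability $1-p$, independently of the other random choices. Conditional on this event, the input generated with $Q_{\mathbf a}$ would be a mixture of $p$-samples of separated instances with source $u_{j^*}$. Lemma 7 therefore gives

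$$
f_{j^*}\ge(1-p)\left(\frac{\gamma}{1-p}+\varepsilon-\theta\right)\ge\gamma+4\theta.
$$

Polynomially many repetitions estimate all the $f_j$ within $\theta$, with exponentially small failure probability. An index with the smallest estimate then differs from $j^*$.

**Solving satisfiability.** Let $\varphi$ be a formula with $n_\varphi$ variables and exactly one satisfying assignment. For a prefix $\pi$ of an assignment, add unit clauses fixing $\pi$ and apply (2) with $\delta=1/2$. Call the result $F_\pi$.

Let $m$ be a polynomial upper bound on the number of groups of all these instances. If $F_\pi$ has $m'$ groups, replace it by $\lfloor m/m'\rfloor$ disjoint copies, and add groups without conflicts until there are $m$. The copies contain at least half of the groups. So the value is $1$ if $\pi$ is a prefix of the satisfying assignment, and at most $3/4$ otherwise.

Maintain a list of prefixes, none extending another, starting with the empty prefix. Repeat the following until all members have length $n_\varphi$.

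- If the list has fewer than $M$ members, replace a shortest member by its two extensions.
- If it has $M$ members, apply the test above to their instances and discard the member it identifies.

At most $M$ prefixes of each length are split, so there are $O(n_\varphi M)$ steps. Unless a test fails, the list always contains exactly one prefix of the satisfying assignment. With probability at least $2/3$ no test fails, and checking the final list finds the assignment. The theorem of Valiant and Vazirani gives $\mathrm{NP}=\mathrm{RP}$. ∎
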